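\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sol}{\mathcal{B}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tf}{\tilde f}
\newcommand{\tx}{\tilde x}
\newcommand{\tA}{\tilde A}

\title{Recovering Governing Equations from One Inequality: A Short Proof of the
Identifiability Bounds for Linear and Lipschitz ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
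A differential equation can be learned stably from its solutions only if nearby
solution sets come from nearby equations. Pan and B\"olcskei quantified this by
bounding the Hausdorff distance between the solution sets of two ODEs, from above
and below, in terms of the distance between their vector fields. They treat linear
and Lipschitz ODEs by separate arguments. We derive both results from one
differential inequality. The lower bound takes a single integration, and the two
classes differ only in the length of the time interval used. No matrix analysis is
needed, and the constants do not depend on the dimension. An example shows that the
quadratic lower bound for Lipschitz ODEs is optimal, which had been left open.
\end{abstract}

\section{Introduction}
Methods that learn an ODE $\dot x=f(x)$ from data fit solutions, whereas the object
of interest is the vector field $f$. One therefore needs to know how an error in the
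solutions compares with an error in $f$. The main result of Pan and B\"olcskei
\cite[Theorems 4.1 and 4.2]{PB} makes this comparison for linear and for Lipschitz
ODEs, with solution sets compared in the Hausdorff distance.

Most of the work in \cite{PB} goes into the two lower bounds. The linear one is
obtained by minimizing a quadratic form over initial values, bounding the smallest
eigenvalue of $e^{-B^T}e^{-B}$ through condition numbers and Weyl's inequality, and
comparing two exponential series. In all, the linear theorem rests on seven matrix
lemmas \cite[Lemmas B.2--B.8]{PB}. The Lipschitz lower bound is proved
independently. It controls a trajectory by an integrating factor, selects a
maximizer and a large coordinate of $f-\tf$, and shows that this coordinate keeps
its sign along the trajectory.

This paper proves both theorems in full without these steps. The idea is to keep
the Lipschitz constant of the \emph{difference} $h=f-\tf$ in the estimate. For all
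short times $t$, the Hausdorff distance $\rho$ satisfies
\[
 (2+Lt)\,\rho\ \ge\ t\sup_I|h|-Mt^2\Lip(h),
\]
where $I$ is the set of initial values, $L$ bounds the Lipschitz constants of the two
fields, and $M$ bounds their size on $I$. For linear fields on a ball, $\Lip(h)$ is
proportional to $\sup_I|h|$, so a fixed $t$ gives a linear bound. For Lipschitz
fields we only know $\Lip(h)\le 2L$, so we take $t$ proportional to $\sup_I|h|$ and
get a quadratic bound. Table~\ref{tbl} lists the results.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{|l|l|l|}
\hline
ODE class & Lower bound & Upper bound\\
\hline
Linear ODEs & $\dfrac D5\min\Big\{T,\dfrac1{2K}\Big\}\norm{A-\tA}_2$
 & $DTe^{KT}\norm{A-\tA}_2$\\
Lipschitz ODEs & $\min\Big\{\dfrac{\norm{f-\tf}_I^2}{20L(K+LD)},\
 \dfrac{T\norm{f-\tf}_I}{5}\Big\}$ & $Te^{LT}\norm{f-\tf}_{\widehat I}$\\[1ex]
\hline
\end{tabular}
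\caption{Bounds on the Hausdorff distance, in the notation of
Theorems~\ref{th:lin} and~\ref{th:lip}.}
\label{tbl}
\end{table}

\textit{Organization of the paper.} Section~\ref{sec:lit} traces the ideas we use to
earlier work, and Section~\ref{sec:setup} recalls the definitions.
Sections~\ref{sec:core}--\ref{sec:lip}, together with the version of Gr\"onwall's
inequality in Appendix~\ref{app:ode}, contain the whole proof of the main result.
Section~\ref{sec:high} passes to higher order, and Section~\ref{sec:sharp} shows
that the quadratic bound is sharp.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}_2$ for the induced operator
norm, and $B_r$ for the closed ball of radius $r$ about the origin. For a function
$h$, its least Lipschitz constant is $\Lip(h)$, and $\norm{h}_S=\sup_{p\in S}|h(p)|$.
An arbitrary horizon $T>0$ is fixed throughout. For a curve $x$ on $[0,T]$ we put
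$\norm{x}_\infty=\norm{x}_{[0,T]}$ and
$\norm{x}_{C^k}=\sum_{i=0}^k\norm{x^{(i)}}_\infty$.

\section{Related literature}\label{sec:lit}
The closest work is \cite{PB}, and we know of no other proof of its theorems. The
problem and the statements come from there. So does our starting point: the proofs
of \cite[Lemmas 4.5 and 4.6]{PB} split the derivative of the difference of two
solutions as in \eqref{eq:key} below, and the second of them integrates over a time
proportional to $\norm{f-\tf}_I$. The other ideas we use have the following sources.
\begin{itemize}
\item \emph{Continuous dependence.} The upper bounds are the classical application of
Gr\"onwall's inequality \cite{Gronwall} to two vector fields, for which see also
Howard \cite{Howard}. We claim no novelty for them.
\item \emph{Derivatives from increments.} Bounding a derivative by a difference
quotient plus a remainder, and then choosing the step, is the standard proof of
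Landau's inequality \cite{Landau}. In statistical estimation of ODEs, Sch\"otz
\cite[Lemma 3.7]{Schotz} compares a bounded Lipschitz field with the difference
quotient of its flow in this way.
\item \emph{Fields that are hard to distinguish.} Sch\"otz and Siebel
\cite[Section 3]{SS} obtain minimax lower bounds from bump-shaped and periodic
perturbations of constant fields. Example~\ref{ex:sharp} is a construction of the
same kind.
\end{itemize}
Applied to each equation separately, the difference quotient estimate leaves a
remainder that does not vanish when $f=\tf$, and so it misses the linear rate. Our
contribution is to apply it to the difference of two solutions, with a remainder
proportional to $\Lip(f-\tf)$. One short lemma then gives both lower bounds.

\section{Problem Setup}\label{sec:setup}
We recall the setting of \cite[Section 3]{PB} in lighter notation.

\subsection{Classes of ordinary differential equations}
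An autonomous ODE of order $m$ and dimension $d$ has the form
\begin{equation}\label{eq:ode}
 x^{(m)}=f\big(x,x^{(1)},\dots,x^{(m-1)}\big),\qquad f:\R^{md}\to\R^d .
\end{equation}
We list the arguments of $f$ in the same order as the initial values.

\begin{definition}
For $L>0$ and $K\ge0$, the Lipschitz class $\F(L,K)$ consists of all $f$ with
$\Lip(f)\le L$ and $|f(0)|\le K$. The ODE is linear if
$f(p_0,\dots,p_{m-1})=\sum_iA_ip_i$ with $A_i\in\R^{d\times d}$. In that case we
identify $f$ with the matrix $A=(A_0\ \cdots\ A_{m-1})$.
\end{definition}

\subsection{Hausdorff distance between solution sets}
\begin{definition}
For a nonempty set $I\subset\R^{md}$, let $\Sol_I(f)$ be the set of $C^m$ solutions
of \eqref{eq:ode} on $[0,T]$ with $(x(0),\dots,x^{(m-1)}(0))\in I$. The Hausdorff
distance between the ODEs given by $f$ and $\tf$ is
\[
 \rho_I(f,\tf)=\max\Big\{
 \sup_{\tx\in\Sol_I(\tf)}\,\inf_{x\in\Sol_I(f)}\norm{x-\tx}_{C^{m-1}},\
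 \sup_{x\in\Sol_I(f)}\,\inf_{\tx\in\Sol_I(\tf)}\norm{x-\tx}_{C^{m-1}}\Big\}.
\]
\end{definition}
By the Picard--Lindel\"of theorem, if $f$ is globally Lipschitz, then each initial
value determines exactly one solution on $[0,T]$. This is the only result that the
proofs of the theorems take for granted.

\section{Identification results for classes of ODEs}\label{sec:results}
We prove one upper and one lower bound, and then specialize them to each class.
Except in Section~\ref{sec:high}, the order is $m=1$.

\subsection{Bounds common to both classes}\label{sec:core}
In this subsection, fix $D>0$, a nonempty set $I\subset B_D$, and
$f,\tf\in\F(L,K)$, and put $h=f-\tf$. If $\dot x=f(x)$ and $\dot\tx=\tf(\tx)$, then
$y=x-\tx$ satisfies
\begin{equation}\label{eq:key}
 |\dot y-h(\tx)|=|f(x)-f(\tx)|\le L|y| .
\end{equation}
Read as a bound on $\dot y$, this gives the upper bound.

\begin{lemma}[Upper bound]\label{lm:upper}
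Let $R(t)=(D+Kt)e^{Lt}$. If $\norm{h}_{B_{R(t)}}\le be^{Lt}$ for all $t\in[0,T]$, then
\[
 \rho_I(f,\tf)\le bTe^{LT}.
\]
\end{lemma}
\begin{proof}
Pair the solutions $x,\tx$ that have the same initial value in $I$. Since
$|\dot\tx|\le L|\tx|+K$, Gr\"onwall's inequality (Lemma~\ref{lm:gronwall}) gives
$|\tx(t)|\le R(t)$. Hence $|\dot y|\le L|y|+be^{Lt}$ by \eqref{eq:key}. As $y(0)=0$,
the same lemma gives $\norm{y}_\infty\le bTe^{LT}$.
\end{proof}

Read as a bound on $h$, inequality \eqref{eq:key} gives the lower bound. Put
$M=K+LD$, so that $|f|,|\tf|\le M$ on $I$.

\begin{lemma}[Lower bound]\label{lm:lower}
For $0\le t\le\min\{T,1/(2L)\}$,
\[
 \rho_I(f,\tf)\ge\frac{t}{2+Lt}\big(\norm{h}_I-Mt\Lip(h)\big).
\]
\end{lemma}
\begin{proof}
Let $\tx\in\Sol_I(\tf)$ start at $a\in I$, and let $x\in\Sol_I(f)$ be arbitrary. The
maximal speed $v$ of $\tx$ on $[0,t]$ satisfies $v\le|\tf(a)|+Ltv\le M+v/2$, so
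$v\le2M$. Thus $|\tx(s)-a|\le 2Ms$ for $s\in[0,t]$, and \eqref{eq:key} gives
\begin{equation}\label{eq:frozen}
 |\dot y(s)-h(a)|\le L\norm{y}_\infty+2Ms\Lip(h).
\end{equation}
Integrating over $[0,t]$, we obtain
\[
 t\,|h(a)|\le|y(t)-y(0)|+Lt\norm{y}_\infty+Mt^2\Lip(h)
 \le(2+Lt)\norm{y}_\infty+Mt^2\Lip(h).
\]
The infimum of $\norm{y}_\infty$ over $x$ is at most $\rho_I(f,\tf)$. Take this
infimum, and then the supremum over $a\in I$.
\end{proof}

\subsection{First-order linear ODEs}\label{sec:lin}
For linear ODEs we use the longest time that Lemma~\ref{lm:lower} allows.

\begin{theorem}[{\cite[Theorem 4.1]{PB}}]\label{th:lin}
Let $K,D>0$, and let $A,\tA\in\R^{d\times d}$ satisfy
$\norm{A}_2,\norm{\tA}_2\le K$. Then
\[
 c\,\norm{A-\tA}_2\le\rho_{B_D}(A,\tA)\le C\,\norm{A-\tA}_2,
\]
where $c=\frac D5\min\{T,\frac1{2K}\}$ and $C=DTe^{KT}$.
\end{theorem}
\begin{proof}
Both fields lie in $\F(K,0)$, so $M=KD$ and $R(t)=De^{Kt}$. With
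$\lambda=\norm{A-\tA}_2$ we have $\Lip(h)=\lambda$ and $\norm{h}_{B_r}=r\lambda$.
Lemma~\ref{lm:upper} with $b=D\lambda$ is the upper bound. Lemma~\ref{lm:lower} with
$t=\min\{T,1/(2K)\}$ gives
\[
 \rho_{B_D}(A,\tA)\ge\frac{1-Kt}{2+Kt}\,tD\lambda\ge\frac{tD\lambda}{5}.\qedhere
\]
\end{proof}

\subsection{First-order nonlinear ODEs: Lipschitz ODEs}\label{sec:lip}
For Lipschitz ODEs we let the time shrink with the distance between the fields.

\begin{theorem}[{\cite[Theorem 4.2]{PB}}]\label{th:lip}
Let $L,K,D>0$, let $I\subset B_D$ be nonempty, and put
$\widehat I=B_{(D+KT)e^{LT}}$. For all $f,\tf\in\F(L,K)$,
\[
 \min\big\{C_1\norm{f-\tf}_I^2,\ C_2\norm{f-\tf}_I\big\}
 \le\rho_I(f,\tf)\le C_3\norm{f-\tf}_{\widehat I},
\]
where $C_1=\frac{1}{20L(K+LD)}$, $C_2=\frac T5$ and $C_3=Te^{LT}$.
\end{theorem}
\begin{proof}
Lemma~\ref{lm:upper} with $b=\norm{h}_{\widehat I}$ is the upper bound. Put
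$\delta=\norm{h}_I$ and $t=\min\{T,\delta/(4LM)\}$. Since $\delta\le2M$, we have
$t\le1/(2L)$. Since $\Lip(h)\le2L$, we have $Mt\Lip(h)\le\delta/2$. So
Lemma~\ref{lm:lower} gives
\begin{equation}\label{eq:liplower}
 \rho_I(f,\tf)\ge\frac{t\delta}{2(2+Lt)}\ge\frac{t\delta}{5}
 =\min\{C_1\delta^2,C_2\delta\},
\end{equation}
as claimed.
\end{proof}

This completes the proof of the main result. In \cite{PB} the set $I$ is assumed
compact and $C_1,C_2$ depend on $d$; neither is needed here.

\begin{remark}[Sublinear H\"older ODEs]
The same integration applies if $f,\tf$ are only H\"older continuous, with exponent
$\alpha\in(0,1)$ and constant $L$, and $|f(0)|,|\tf(0)|\le K$. Both fields are then
bounded by $K+L+L|p|$ at each point $p$. By Peano's existence theorem and
Lemma~\ref{lm:gronwall}, every $a\in I$ starts a solution on $[0,T]$, and all such
solutions have speed at most some $V=V(L,K,D,T)$. The right side of
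\eqref{eq:frozen} becomes $L\norm{y}_\infty^\alpha+2L(Vt)^\alpha$. With
$\rho=\rho_I(f,\tf)$ and $\delta=\norm{f-\tf}_I$, integration gives
\[
 \delta\le 2\rho/t+L\rho^\alpha+2L(Vt)^\alpha\qquad(0<t\le T).
\]
For $\delta>0$ take $t=\min\{T,(\delta/(4L))^{1/\alpha}/V\}$. The last term is then at
most $\delta/2$, so one of the other two is at least $\delta/4$. Hence
$\rho\ge C'\min\{\delta,\delta^{1/\alpha},\delta^{(\alpha+1)/\alpha}\}$ with
$C'=C'(\alpha,L,K,D,T)>0$. This is \cite[Lemma 4.8]{PB}, in every dimension and
without the further term $\delta^{(\alpha+1)/\alpha^2}$ in the minimum.
\end{remark}

\subsection{Higher-order linear and Lipschitz ODEs}\label{sec:high}
As in \cite{PB}, higher orders follow by the usual reduction to a first-order system.

\begin{theorem}[{\cite[Theorems 4.3 and 4.4]{PB}}]\label{th:high}
Let $L,K,D>0$, and consider ODEs of order $m$.
\begin{enumerate}
\item Suppose $\norm{A_i}_2,\norm{\tA_i}_2\le K$ for all $i$. Let $c,C$ be as in
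Theorem~\ref{th:lin}, with $\sqrt{1+mK^2}$ in place of $K$. Then
\[
 \frac cm\sum_{i=0}^{m-1}\norm{A_i-\tA_i}_2\le\rho_{B_D}(A,\tA)
 \le mC\sum_{i=0}^{m-1}\norm{A_i-\tA_i}_2 .
\]
\item Suppose $f,\tf\in\F(L,K)$, and let $I\subset B_D\subset\R^{md}$ be nonempty. Let
$C_1,C_2,C_3,\widehat I$ be as in Theorem~\ref{th:lip}, with $\sqrt{1+L^2}$ in place
of $L$. Then
\[
 \min\big\{C_1\norm{f-\tf}_I^2,\ C_2\norm{f-\tf}_I\big\}
 \le\rho_I(f,\tf)\le mC_3\norm{f-\tf}_{\widehat I}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:high}.
\end{proof}

\subsection{Sharpness of the Lipschitz lower bound}\label{sec:sharp}
On the basis of numerical experiments, \cite[Section 4.5.2]{PB} suggests that the
exponent $2$ in Theorem~\ref{th:lip} might be improved, and asks for the sharp bound.
The exponent is in fact optimal for every compact $I$. The reason is that a
trajectory can cross a bump of height $\delta$ in a time of order $\delta$.

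\begin{example}\label{ex:sharp}
Let $L,K>0$. Write a point of largest norm in $I$ as $ru$, with $r\ge0$ and $|u|=1$.
Put $v=K+Lr/2$ and
\[
 \psi(s)=K+L\min\{|s|,r/2\},\qquad \phi(s)=\max\{\delta-L|s-r|,0\}.
\]
Here $\delta\in(0,v/2]$ is any number so small that $\psi=v$ on
$J=[r-\delta/L,\infty)$. Define
\[
 f(p)=\psi(\langle p,u\rangle)\,u,\qquad \tf(p)=(\psi-\phi)(\langle p,u\rangle)\,u .
\]
The functions $\psi$ and $\psi-\phi$ are positive, continuous and piecewise linear
with slopes in $\{0,\pm L\}$, and both are at most $K$ at $0$. Hence
$f,\tf\in\F(L,K)$, and $\norm{f-\tf}_I=\delta$.

Let $x,\tx$ be solutions with the same initial value, and put
$q=\langle\tx,u\rangle$. They coincide as long as $q\notin J$. Both move in the
direction $u$, so once $q\in J$ both stay in $\{p:\langle p,u\rangle\in J\}$. There
$\dot x-\dot\tx=\phi(q)u$ and $\dot q\ge v/2$. Therefore
\[
 \norm{x-\tx}_\infty\le\int_0^T\phi(q)\,dt\le\frac2v\int_0^T\phi(q)\,\dot q\,dt
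 \le\frac2v\int_\R\phi=\frac{2\delta^2}{Lv},
\]
and so
\begin{equation}\label{eq:sharp}
 \rho_I(f,\tf)\le\frac{4\delta^2}{L(K+Lr)} .
\end{equation}
Letting $\delta\to0$ shows that no exponent below $2$ is possible. If $r=D$, then
even the constant $C_1$ is optimal up to a factor of $80$.
\end{example}

\begin{remark}[Comparison of constants]
The theorems of \cite{PB} leave their constants unspecified, but the lemmas there
give values. Our $C$ and $C_3$ equal those values. Our $c$ is larger than the constant
of \cite[Lemma 4.2]{PB}, which is below $0.18\,D\min\{T,1/(2K)\}$. With
$\delta=\norm{f-\tf}_I$ and $W=2DLTe^{LT}+KLT^2e^{LT}+2K$, the bound stated in
\cite[Lemma 4.6]{PB} is
\[
 \rho_I(f,\tf)\ge\min\Big\{\frac{\delta}{2\sqrt d\,LW},\,T\Big\}
 \frac{\delta}{2\sqrt d\,(2+LT)} .
\]
It follows from the first inequality in \eqref{eq:liplower} whenever $W\ge2M$, and in
particular for $T\ge1$. For small $T$ it can fail: it contradicts \eqref{eq:sharp} when
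$d=L=D=r=1$ and $K=T=10^{-3}$. The cause is an extra factor $T$ in the step
$e^{Lt}-1\le LTe^{LT}t$ of its proof. This affects only the value of the constant, and
not the statement of \cite[Theorem 4.2]{PB}.
\end{remark}

\appendix
\section{Ordinary differential equations}\label{app:ode}
\begin{lemma}[Gr\"onwall's inequality]\label{lm:gronwall}
Let $L,b\ge0$. If $z\in C^1([0,T],\R^d)$ satisfies
$|\dot z(t)|\le L|z(t)|+be^{Lt}$ on $[0,T]$, then
$|z(t)|\le(|z(0)|+bt)e^{Lt}$ on $[0,T]$.
\end{lemma}
\begin{proof}
The function $w(t)=|z(0)|+\int_0^t|\dot z|$ satisfies $|z|\le w$. Hence
$(e^{-Lt}w)'=e^{-Lt}(|\dot z|-Lw)\le b$, and integration gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{th:high}}\label{app:high}
For $p=(p_0,\dots,p_{m-1})\in\R^{md}$ put $F(p)=(p_1,\dots,p_{m-1},f(p))$, and define
$\tilde F$ from $\tf$ in the same way. The map $x\mapsto X=(x,\dots,x^{(m-1)})$ takes
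$\Sol_I(f)$ bijectively onto the solution set $\Sol_I(F)$ of the first-order system
$\dot X=F(X)$, and likewise for $\tf$. Since
$\norm{X-\tilde X}_\infty\le\norm{x-\tx}_{C^{m-1}}\le m\norm{X-\tilde X}_\infty$,
\[
 \rho_I(F,\tilde F)\le\rho_I(f,\tf)\le m\,\rho_I(F,\tilde F).
\]
Moreover, $\Lip(F)^2\le1+\Lip(f)^2$ and $|F(0)|=|f(0)|$, the same holds for
$\tilde F$, and $|F-\tilde F|=|f-\tf|$ at every point. Part 2 now follows from
Theorem~\ref{th:lip}.

In the linear case $\Lip(f),\Lip(\tf)\le\sqrt m\,K$, so $F$ and $\tilde F$ are linear
maps of norm at most $\sqrt{1+mK^2}$. The norm
$\norm{F-\tilde F}_2=\norm{A-\tA}_2$ lies between the maximum and the sum of the $m$
numbers $\norm{A_i-\tA_i}_2$. Part 1 follows from Theorem~\ref{th:lin}.\qed

\begin{thebibliography}{9}
\bibitem{Gronwall} T.~H. Gr\"onwall, Note on the derivatives with respect to a
parameter of the solutions of a system of differential equations,
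\emph{Ann. of Math.} 20 (1919), 292--296.

\bibitem{Howard} R. Howard, The Gronwall inequality, arXiv:2503.23639.

\bibitem{Landau} E. Landau, Einige Ungleichungen f\"ur zweimal differentiierbare
Funktionen, \emph{Proc. London Math. Soc.} (2) 13 (1913), 43--49.

\bibitem{PB} Y. Pan and H. B\"olcskei, Recovering governing equations from solution
data: Identifiability bounds for linear and nonlinear ODEs, arXiv:2606.27285 (2026).

\bibitem{Schotz} C. Sch\"otz, Nonparametric estimation of ordinary differential
equations: Snake and stubble, arXiv:2407.14989 (2024).

\bibitem{SS} C. Sch\"otz and M. Siebel, Lower bounds for nonparametric estimation of
ordinary differential equations, arXiv:2407.14993 (2024).
\end{thebibliography}
\end{document}
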